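# Learning Reward Machines by Partition Refinement: A Short Proof and a Linear Depth Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward machine is a finite automaton that stores the memory a task requires. Shehab, Aspeel and Ozay (2025) showed that a SAT-based algorithm recovers such a machine, up to policy equivalence, from an expert's policy on histories of length at most $|\mathcal S|u_{\max}^2$. Here $\mathcal S$ is the state space of a Markov Decision Process (MDP) and $u_{\max}$ bounds the number of machine nodes. We give a simpler proof of this theorem. First, we observe that the SAT constraints say exactly that the data can be copied onto the candidate machine without conflict. Then, a single count of equivalence classes, following Moore (1956), extends agreement on the data to all histories. The proof uses neither a synchronized product of machines nor cycle removal, and it lowers the sufficient depth to $|\mathcal S|(2u_{\max}-1)$. Finally, we discuss when the numerical rewards can be extracted and show that the new depth is nearly optimal.

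## 1 Introduction

Tasks with several stages require an agent to remember what it has already done. Reward machines (RMs) represent this memory by an automaton that reads the labels of the visited states (Toro Icarte et al., 2018). In the associated inverse problem, the learner sees how an expert acts after each sequence of labels, but sees neither rewards nor machine nodes. Shehab et al. (2025) solve this problem with a SAT encoding. Their main theorem states that histories of length at most $|\mathcal S|u_{\max}^2$ suffice, and they ask whether a smaller bound holds.

Previous depth bounds for learning RMs run the true and the learned machine in parallel. Shehab et al. (2025) take two long words that violate a SAT constraint, remove cycles from both in the product of the MDP with the two machines, and transfer the violation to the shortened words. A second argument converts satisfied constraints into agreement of policies. Shehab et al. (2026) use the same construction, with the same bound, when the labels are unknown. When rewards are observed, the bound of Xu et al. (2020) is exponential in $|\mathcal S|$, while Neider et al. (2021) and Corazza et al. (2026) give bounds of product form.

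Automata theory offers another tool. Moore (1956) bounds the length of a distinguishing experiment by counting how often a partition of the states can be refined. Larrauri and Bloem (2022, Theorem 1) prove a bound of this type for Mealy machines whose inputs are restricted by a nondeterministic automaton. Theirs is the closest statement we know to our Lemma 1. Refinement has also been used to minimize memory in decision processes (Zhang et al., 2026).

In this work, we show that Moore's count proves the theorem of Shehab et al. (2025) directly. The counting idea is Moore's, and we give it in full. Our contribution is its use in this problem. The key point is to compare two nodes only *at a common MDP state*. They then face the same possible futures, so acting alike is an equivalence relation, even though the MDP cannot generate every word. The two machines can therefore be placed side by side, and their sizes add instead of multiplying. The whole proof is in Section 3.3. Section 4 contains two complements on which the proof does not depend.

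**Notation:** For a finite set $X$, we write $|X|$ for its size, $\Delta(X)$ for the probability distributions on it, and $X^*$ for the finite words over it. The length of a word $\sigma$ is $|\sigma|$.

## 2 Preliminaries and Problem Statement

### 2.1 Markov Decision Processes and Reward Machines

A *labeled MDP model* $\mathcal M_L$ consists of finite sets $\mathcal S$, $\mathcal A$ and $\mathrm{AP}$ of states, actions and labels, a kernel $\mathcal P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, an initial distribution $\mu_0$, a discount $\gamma\in[0,1)$ and a labeling $L:\mathcal S\to\mathrm{AP}$.

We call $s'$ a *successor* of $s$ if $\mathcal P(s'|s,a)>0$ for some $a$. A *path* is a nonempty finite sequence of states, each a successor of the one before. A *trajectory* is a path that starts in $\mathcal S_0$, the support of $\mu_0$. Section 3 applies unchanged if trajectories may start anywhere, that is, if $\mathcal S_0=\mathcal S$.

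An *RM model* $\mathcal G$ has a finite set $\mathcal U$ of nodes, an initial node $u_I$ and a transition function $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$. We write $\mathcal G(\sigma)$ for the node reached from $u_I$ by reading $\sigma\in\mathrm{AP}^*$. A *reward machine* $\mathcal R=(\mathcal G,\delta_{\mathbf r})$ adds an output function on $\mathcal U\times\mathrm{AP}$. The outputs are *simple* if they are real numbers, and *dense* if they are real functions of the MDP transition $(s,a,s')$. We allow both kinds.

### 2.2 Markov Decision Process with a Reward Machine

The product MDP has states $x=(s,u)\in\mathcal S\times\mathcal U$. When the MDP moves from $s$ to $s'$, the product moves to
$$x\cdot s' := \big(s',\ \delta_{\mathbf u}(u,L(s'))\big),$$
and the reward $r(x,a,s')$ is given by $\delta_{\mathbf r}(u,L(s'))$.

A *product policy* is a map $\pi:\mathcal S\times\mathcal U\to\Delta(\mathcal A)$. The expert maximizes the expected discounted sum of the reward and $\lambda>0$ times the entropy of its action distribution. It is standard (Ziebart, 2010; Geist et al., 2019) that the equations
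$$Q(x,a)=\sum_{s'}\mathcal P(s'|s,a)\big[r(x,a,s')+\gamma V(x\cdot s')\big],\qquad V(x)=\lambda\log\sum_a e^{Q(x,a)/\lambda}\tag{1}$$
have a unique solution, and that the optimal product policy is $\pi^*(a|x)=e^{(Q(x,a)-V(x))/\lambda}$. We use these formulas only for the results of Section 4.

### 2.3 Prefix Tree Policy

A *history* is a pair $(s,\sigma)$ formed by the last state and the label word of a trajectory. The pairs $(s,\mathcal G(\sigma))$ arising from histories are called *accessible*. A product policy $\pi$ on $\mathcal G$ *induces* the *prefix tree policy* (PTP)
$$\pi_{\mathrm{PTP}}(s,\sigma)=\pi(s,\mathcal G(\sigma))\in\Delta(\mathcal A),$$
which is defined on all histories. Its *depth-$l$ restriction* $\pi^l_{\mathrm{PTP}}$ keeps the histories with $|\sigma|\le l$.

**Definition 1** (Shehab et al., 2025). Reward machines are **policy-equivalent** on $\mathcal M_L$ when their optimal product policies induce the same PTP.

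### 2.4 Problem Statement

An unknown machine $\mathcal R^{\mathrm{true}}$ has at most $u_{\max}$ nodes, and its optimal product policy induces $\pi^{\mathrm{true}}_{\mathrm{PTP}}$. The learner receives $\mathcal M_L$ and $\pi^{\mathrm{true},l}_{\mathrm{PTP}}$. We seek a depth $l$ from which the output of the algorithm below is guaranteed to be policy-equivalent to $\mathcal R^{\mathrm{true}}$.

## 3 Methodology

The encoding and the algorithm in Sections 3.1 and 3.2 are those of Shehab et al. (2025).

### 3.1 SAT Encoding

Two words $\sigma,\sigma'$ of length at most $l$ form a *negative example* if, for some state $s$, both $(s,\sigma)$ and $(s,\sigma')$ are histories and $\pi^{\mathrm{true}}_{\mathrm{PTP}}(s,\sigma)\ne\pi^{\mathrm{true}}_{\mathrm{PTP}}(s,\sigma')$.

The formula $\mathtt{SAT}_n$ has one Boolean variable for each possible labeled edge on the nodes $1,\dots,n$, with node $1$ initial. Its clauses require exactly one outgoing edge for each node and label, so that an assignment describes an RM model $\mathcal G$. They also require
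$$\mathcal G(\sigma)\ne\mathcal G(\sigma')\quad\text{for every negative example }\{\sigma,\sigma'\}.\tag{2}$$

A model is *non-stuttering* if $\delta_{\mathbf u}(u,p)=u'$ implies $\delta_{\mathbf u}(u',p)=u'$. When the true machine is known to have this property, it is imposed on $\mathcal G$ as well.

### 3.2 Algorithm

**Algorithm 1.** *Input:* $\mathcal M_L$ and $\pi^{\mathrm{true},l}_{\mathrm{PTP}}$.

1. Find the least $n$ for which $\mathtt{SAT}_n$ is satisfiable, and let $\mathcal G$ be any solution.
2. Define a product policy $\hat\pi$ on $\mathcal G$ by
$$\hat\pi(s,\mathcal G(\sigma))=\pi^{\mathrm{true}}_{\mathrm{PTP}}(s,\sigma)\quad\text{for all histories with }|\sigma|\le l.\tag{3}$$
3. Find an output function $\delta_{\mathbf r}$ whose optimal product policy equals $\hat\pi$ on the accessible pairs. Return $\mathcal R^{\mathrm{learned}}=(\mathcal G,\delta_{\mathbf r})$.

As in the original correctness proof, (3) ranges over all lengths up to $l$. We give the uniform distribution to any pair that (3) does not assign, although the proof below works for every choice.

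### 3.3 Proof of Correctness

We first show that two finite-memory policies that agree long enough agree forever.

**Lemma 1.** *Consider two RM models with $n_1$ and $n_2$ nodes, each carrying an arbitrary product policy. If the induced PTPs have the same depth-$l$ restriction for some $l\ge|\mathcal S|(n_1+n_2-1)$, then they are equal.*

*Proof.* Take the node sets $\mathcal U_1,\mathcal U_2$ to be disjoint and let $X=\mathcal S\times(\mathcal U_1\cup\mathcal U_2)$. For $x\in X$, evaluate $\pi(x)$ and $x\cdot s'$ in the machine to which the node of $x$ belongs.

For $k\ge0$, write $x\sim_k y$ if $x$ and $y$ have the same MDP state $s$ and
$$\pi(x\cdot s_2\cdots s_j)=\pi(y\cdot s_2\cdots s_j)\quad\text{for every path }(s,s_2,\dots,s_j)\text{ with }1\le j\le k.$$
For $j=1$ this reads $\pi(x)=\pi(y)$. These are equivalence relations, and each refines the one before. For $x,y$ with the same MDP state $s$, splitting off the first state of the path gives
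$$x\sim_{k+1}y\iff\pi(x)=\pi(y)\ \text{ and }\ x\cdot s'\sim_k y\cdot s'\ \text{ for all successors }s'\text{ of }s.\tag{4}$$

The relation $\sim_0$ has $|\mathcal S|$ classes, and no relation has more than $|X|\le|\mathcal S|+l$. Hence $\sim_k$ equals $\sim_{k+1}$ for some $k\le l$. By (4), each relation is obtained from the previous one by a fixed rule, so the sequence is constant from $k$ on. In particular, $\sim_j$ equals $\sim_l$ for all $j\ge l$.

By definition, the two PTPs have the same depth-$j$ restriction exactly when
$$\big(s,\mathcal G_1(L(s))\big)\sim_j\big(s,\mathcal G_2(L(s))\big)\quad\text{for all }s\in\mathcal S_0,$$
where $\mathcal G_1,\mathcal G_2$ are the two models. This holds for $j=l$, and therefore for all $j\ge l$. ∎

We can now prove the main result. Since $u_{\max}^2-(2u_{\max}-1)=(u_{\max}-1)^2\ge0$, it contains Theorem 1 of Shehab et al. (2025).

**Theorem 1.** *Let $\mathcal R^{\mathrm{true}}$ have at most $u_{\max}$ nodes, and let $l\ge|\mathcal S|(2u_{\max}-1)$. Then Steps 1 and 2 of Algorithm 1 succeed with $n\le u_{\max}$, and $\hat\pi$ induces $\pi^{\mathrm{true}}_{\mathrm{PTP}}$. Any machine $\mathcal R^{\mathrm{learned}}$ returned by the algorithm is policy-equivalent to $\mathcal R^{\mathrm{true}}$.*

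*Proof.* Two of the equations (3) conflict exactly when they have the same state $s$, the same node $\mathcal G(\sigma)=\mathcal G(\sigma')$ and different right-hand sides. This is precisely what (2) forbids. Thus a model satisfies (2) if and only if it carries a product policy satisfying (3).

The true model carries such a policy, namely the expert's. So Step 1 stops with $n\le u_{\max}$, and Step 2 is well defined. By (3), the PTP induced by $\hat\pi$ agrees with $\pi^{\mathrm{true}}_{\mathrm{PTP}}$ up to depth $l$. By Lemma 1, the two are equal. By Step 3, the optimal product policy of $\mathcal R^{\mathrm{learned}}$ induces this same PTP. ∎

**Remark 1.** The model of every machine policy-equivalent to $\mathcal R^{\mathrm{true}}$ carries a policy satisfying (3), so it satisfies (2). Hence $\mathcal R^{\mathrm{learned}}$ has the fewest nodes among these machines, or among the non-stuttering ones if that constraint is imposed.

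**Remark 2.** The proof uses the choice of $n$ only through $n\le u_{\max}$. Thus, for *every* solution of $\mathtt{SAT}_n$ with $n\le u_{\max}$, the policy of Step 2 induces $\pi^{\mathrm{true}}_{\mathrm{PTP}}$. Such a solution therefore separates the negative examples of every depth, which recovers Proposition 2 of Shehab et al. (2025) as a corollary.

## 4 Reward Extraction and Tightness

### 4.1 Existence of the Output Function

Theorem 1, like the original theorem, concerns the machine that the algorithm returns. The original proof does not discuss whether Step 3 has a solution. The answer depends on the kind of outputs allowed.

**Proposition 1.** *Assume the hypotheses of Theorem 1.*

*(a) With dense outputs, Step 3 always has a solution.*

*(b) With simple outputs, Step 3 may have no solution at any depth, even if $\mathcal R^{\mathrm{true}}$ is simple and non-stuttering.*

*(c) Let $\mathcal R^{\mathrm{true}}$ be simple. Try all solutions of $\mathtt{SAT}_1,\mathtt{SAT}_2,\dots$ in this order, until Step 3 has a simple solution. This procedure stops with $n\le u_{\max}$ and returns a machine policy-equivalent to $\mathcal R^{\mathrm{true}}$.*

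*Proof.* See Appendix A.1. ∎

By (b), the original theorem cannot be read as promising simple outputs on the first model found. Part (c) gives the change to the algorithm that guarantees simple outputs.

### 4.2 A Lower Bound on the Depth

**Proposition 2.** *For all $N,m\ge2$, there are a labeled MDP model with $N$ states and two $m$-node machines with dense outputs whose PTPs first differ at depth $N(2m-1)-1$. The same depth is attained with simple outputs on $N+1$ states.*

*Proof.* See Appendix A.2. ∎

No learner can tell these two machines apart at a smaller depth. For dense outputs, the bound of Theorem 1 is therefore within one of the best possible.

## 5 Limitations and future work

Our argument assumes exact action distributions and gives no sample bound for learning from demonstrations. The number of negative examples can still be exponential in the depth. Proposition 2 uses a single starting state and does not impose the non-stuttering condition, so it leaves open the best bound for non-stuttering machines.

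## 6 Conclusion

The correctness of SAT-based reward machine learning rests on two facts. A model satisfies the constraints exactly when it can carry the observed policy, and a partition of $\mathcal S\times(\mathcal U_1\cup\mathcal U_2)$ can be refined only a limited number of times. Together they give the theorem of Shehab et al. (2025) with a depth linear in the number of nodes, which answers their question about a smaller bound.

## References

H. Cao, S. N. Cohen and Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

J. Corazza, D. Kaminskyi, S. Lutz, P. Nossol, H. Partovi Aria, Z. Xu and D. Neider. Temporal-causal inference for reinforcement learning via automata learning. arXiv:2609.07461, 2026.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

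A. Larrauri and R. Bloem. Conformance testing of Mealy machines under input restrictions. arXiv:2206.07441, 2022.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pp. 129–153. Princeton University Press, 1956.

D. Neider, J.-R. Gaglione, I. Gavran, U. Topcu, B. Wu and Z. Xu. Advice-guided reinforcement learning in a non-Markovian environment. *AAAI*, 2021.

M. L. Shehab, A. Aspeel and N. Ozay. Learning reward machines from partially observed policies. arXiv:2502.03762, 2025.

M. L. Shehab, A. Aspeel and N. Ozay. Active reward machine inference from raw state trajectories. arXiv:2604.07480, 2026.

R. Toro Icarte, T. Q. Klassen, R. Valenzano and S. A. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.

Z. Xu, I. Gavran, Y. Ahmad, R. Majumdar, D. Neider, U. Topcu and B. Wu. Joint inference of reward machines and policies for reinforcement learning. *ICAPS*, 2020.

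Z. Zhang, Y. Chen, M. Imani and T. Lan. Minimal Markovization via stable quotients in holonomy-cover decision processes. arXiv:2607.27132, 2026.

B. D. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy.* PhD thesis, Carnegie Mellon University, 2010.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

**(a)** We use the familiar log-policy reward (see, e.g., Cao et al., 2021). Each distribution $\hat\pi(x)$ is uniform or is a value of the expert's optimal policy, so all its entries are positive. Set $r(x,a,s')=\lambda\log\hat\pi(a|x)$, which defines a dense output function. Then $V=0$ and $Q=\lambda\log\hat\pi$ solve (1), so $\hat\pi$ is optimal.

**(b)** Let $\mathcal S=\mathrm{AP}=\{1,2,3,4\}$, with $L$ the identity, $\mu_0$ uniform and $\mathcal A=\{a,b\}$. From states 1 and 2, action $a$ leads to 3 and action $b$ leads to 4. States 3 and 4 are absorbing.

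The true machine has nodes $u_I$ and $v$. Label 1 sends $u_I$ to $v$, and all other transitions are self-loops, so the machine is non-stuttering. Its only nonzero output is $\delta_{\mathbf r}(v,3)=1$.

At states 3 and 4 the two actions have the same effect, so the optimal policy is uniform after every word. States 1 and 2 each belong to a single history. Hence there are no negative examples, and Step 1 returns the one-node model.

At state 1 the true machine is in node $v$, and $Q((1,v),a)-Q((1,v),b)=1/(1-\gamma)$, so the expert favors $a$. From state 2 no reward can be earned, so the expert is uniform there. For a one-node machine with simple outputs, however, (1) gives states 1 and 2 the same $Q$-values and hence the same policy. So Step 3 has no simple solution.

**(c)** Each $\mathtt{SAT}_n$ has finitely many solutions, and the true model, with its nodes renamed, is a solution for some $n\le u_{\max}$. By Remark 2, the policy $\hat\pi$ built on this model induces $\pi^{\mathrm{true}}_{\mathrm{PTP}}$. It therefore equals the expert's policy on all accessible pairs, and the true output function solves Step 3. So the procedure stops with $n\le u_{\max}$. By Remark 2 and Step 3, the machine at which it stops is policy-equivalent to $\mathcal R^{\mathrm{true}}$. ∎

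### A.2 Proof of Proposition 2

We use two counters with periods $m$ and $m-1$, as in the extremal examples for the theorem of Fine and Wilf (1965).

The MDP starts at state 1 and follows the cycle $1\to2\to\dots\to N\to1$ under both of its actions $a$ and $b$. State $N$ has label $\mathbf t$, and the other states have label $\mathbf i$.

Both machines have nodes $0,\dots,m-1$ and start at $0$. Label $\mathbf i$ fixes every node, and label $\mathbf t$ sends $u$ to $u+1$ for $u<m-1$. From node $m-1$, label $\mathbf t$ leads to $0$ in the first machine and to $1$ in the second. Both machines pay 1 for action $a$ at the pair $(N-1,m-1)$, and 0 otherwise.

Actions do not affect transitions, so by (1) the difference $Q(x,a)-Q(x,b)$ is 1 at $x=(N-1,m-1)$ and 0 elsewhere. Both optimal policies are thus uniform except at this pair, where they take the same non-uniform value.

The MDP is in state $N-1$ at the depths $kN+N-1$, $k\ge0$, after exactly $k$ occurrences of $\mathbf t$. The first machine is then at node $m-1$ for $k=m-1,\,2m-1,\dots$, and the second for $k=m-1,\,2m-2,\dots$. The first disagreement occurs at $k=2m-2$, that is, at depth $N(2m-1)-1$.

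For simple outputs, add a state $N'$ that also leads to state 1. Give it a new label $\mathbf t'$ that acts on the nodes as $\mathbf t$ does. From state $N-1$, let $a$ lead to $N$ and $b$ lead to $N'$. Let the only nonzero output be $\delta_{\mathbf r}(m-1,\mathbf t)=1$. By (1), $V(N,u)=V(N',u)$ for every node $u$. The differences of $Q$-values are therefore as before, and so is the depth of the first disagreement. ∎
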